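# On the Numbers of Primal- and Dual-Feasible Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear program with $m$ equations and $n$ nonnegative variables, the upper bound theorem limits the number of vertices of the primal feasible region and also that of the dual one. We ask whether the two limits can be reached by the same program. We show that both numbers can always be within a factor of $7\min(m,n-m)$ of their limits. If $\min(m,n-m)\le 7$, one number can equal its limit while the other falls short by just one, and this is best possible. On the other hand, for every fixed $m\ge 8$ and all sufficiently large $n$, one of the two numbers must miss its limit by a positive fraction depending only on $m$.

*Subject classification:* Programming, Linear, Theory; Convex polytopes

## Introduction

Standard facts on linear programming and on polytopes can be found in [13] and [16]. A basis is optimal when it passes two tests, primal feasibility and dual feasibility. Megiddo [11] showed that an optimal basis can be recovered in strongly polynomial time from optimal solutions of both problems, and that a solution of only one of them is, in the worst case, of no help. He also observed that any primal-optimal vertex and any dual-optimal vertex come from a common basis.

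This observation implies a trade-off between the two sides. If a problem with $m$ equations and $n$ variables has a unique optimal basis, then the number of primal-optimal bases times the number of dual-optimal bases is at most $\binom nm$ (Proposition 1.1). A solvable nondegenerate problem also has a unique optimal basis. We ask whether there is a trade-off between the numbers of bases that pass each of the two tests. Does a complicated primal region force the dual region to be simpler?

Let $p$ and $q$ be the numbers of vertices of the primal and the dual feasible regions. In the nondegenerate case these are the numbers of primal-feasible and dual-feasible bases. Put $d=n-m$ and

$$M(k,n)=\binom{n-k+\lfloor k/2\rfloor}{\lfloor k/2\rfloor}+\binom{n-k+\lfloor (k-1)/2\rfloor}{\lfloor (k-1)/2\rfloor}.$$

McMullen's upper bound theorem [10] gives $p\le M(d,n)$ and $q\le M(m,n)$. The duals of the cyclic polytopes [6] attain either bound separately. Klee [8] treated unbounded regions, and Clark [4] showed that if both regions are nonempty then one of them is unbounded. We know of no earlier result on how nearly both bounds can be attained at once. We prove the following three theorems.

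**Theorem 0.1.** *For all $n>m\ge1$ there is a nondegenerate problem with*

$$p\ge \frac{M(d,n)}{7\min(m,d)}\qquad\text{and}\qquad q\ge \frac{M(m,n)}{7\min(m,d)} .$$

**Theorem 0.2.** *Every problem satisfies $p+q\le M(d,n)+M(m,n)-1$. If $\min(m,d)\le7$, then there is a nondegenerate problem for which equality holds.*

**Theorem 0.3.** *For every $m\ge8$ there are $\delta>0$ and $n_0$ such that every problem with $m$ equations and $n\ge n_0$ variables satisfies*

$$p\le(1-\delta)M(d,n)\qquad\text{or}\qquad q\le(1-\delta)M(m,n).$$

Thus there is no trade-off at the exponential scale. For $n=2m$, both $p$ and $q$ can be $(27/4)^{m/2}$ up to polynomial factors, whereas $\binom{2m}{m}<4^m$. At the scale of constant factors a trade-off does exist for large $n$, and it begins at exactly eight equations.

Several of our tools come from earlier work. The matrices in the proof of Theorem 0.1 represent the unions of rank-one oriented matroids of Lawrence and Weinberg [9]. Allamigeon, Gaubert and Katz [2] used such signed matrices to count extreme rays of tropical cones. In the proof of Theorem 0.3, the use of nearly antipodal pairs follows the bound of Barvinok and Novik [3] on the number of edges of a centrally symmetric polytope. Proposition 1.5 is a stability version of known facts: extremal distributions in the continuous upper bound theorem are balanced [15], and balanced distributions are angularly symmetric [12].

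Section 1 contains the definitions and all the proofs.

## 1. The results

We work with the pair of problems

$$(P)\qquad \text{Maximize } c^Tx\ \text{ subject to } Ax=b,\ x\ge0,$$

$$(D)\qquad \text{Minimize } b^Ty\ \text{ subject to } s=A^Ty-c\ge0,$$

where $A\in R^{m\times n}$ has rank $m<n$. The letters $P$ and $D$ also denote the feasible regions. We identify a basis with its set of column indices. A basis is *primal-optimal* if its primal basic solution is optimal, and *dual-optimal* if its dual basic solution is optimal.

A problem is *nondegenerate* if each vertex of $P$ has exactly $m$ positive coordinates and each vertex of $D$ has exactly $m$ tight constraints. It is in *general position* if every $m$ columns of $[A,b]$ are independent, and so are every $m+1$ columns of the matrix obtained by adding the row $c^T$ to $A$. General position implies nondegeneracy.

Written in terms of $s$, the problem $(D)$ is in standard form with $d$ equations, and the slack vectors of its dual are the points of $P$. Hence we may always interchange $(m,p)$ with $(d,q)$.

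We use the following facts about a simple $k$-dimensional polytope with at most $n$ facets.

(a) It has at most $M(k,n)$ vertices. If $k\ge2$, there are $n$ facets, and every $\lfloor k/2\rfloor$ of them have a common point, then it has exactly $M(k,n)$ vertices [10, 16].

(b) Fix a generic linear function, and let $h_i$ be the number of vertices with exactly $i$ descending edges. Then $h_i=h_{k-i}$, and these numbers do not depend on the function [16].

(c) Let the polytope be given by $n$ inequalities, exactly $k$ of which are tight at each vertex. Let $I\subset R[X_1,\dots,X_n]$ be generated by the products $\prod_{j\in S}X_j$ over the sets $S$ of inequalities that cannot all be tight at one point of the polytope. Then $h_i$ is the dimension of the degree $i$ part of the quotient by $I$ and $k$ generic linear forms [14].

We begin with the trade-off for optimal solutions.

**Proposition 1.1.** *If there is exactly one optimal basis, then the product of the numbers of primal-optimal and dual-optimal bases is at most $\binom nm$.*

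*Proof:* Let $B$ be the optimal basis, with solutions $x$ and $y$. Let $X$ be the support of $x$, and let $Y$ be the set of constraints tight at $y$. By the remark following the proof of Theorem 0.2 in [11], $x$ and $y$ are the only optimal vertices. So primal-optimal bases contain $X$, and dual-optimal bases are contained in $Y$.

Every basis between $X$ and $Y$ is optimal. Hence every column in $Y\setminus B$ lies in the span of the columns in $X$, since otherwise an exchange would give a second optimal basis. Let $F=X\cup(Y\setminus B)$. A primal-optimal basis consists of $X$ and $m-|X|$ columns outside $F$. A dual-optimal basis consists of $B\setminus X$ and $|X|$ columns of $F$. The product is therefore at most

$$\binom{n-|F|}{m-|X|}\binom{|F|}{|X|}\le\binom nm .\qquad ∎$$

**Proposition 1.2.** *For every problem there is one of the same size, in general position, for which neither $p$ nor $q$ is smaller.*

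*Proof:* Replace $b$ by $b+Au$, where $u>0$ is small and generic. Given a vertex $x$ of $P$, minimize over the new region the sum of the coordinates outside the support of $x$, and take an optimal basis. For small $u$ this basis is feasible for $b$ too. Its reduced costs do not depend on the right-hand side, so it represents $x$. Thus the new problem has at least $p$ feasible bases with positive basic variables, and $D$ is unchanged.

Do the same on the dual side. All these bases remain feasible under a further small perturbation of $A,b,c$, which we choose so as to obtain general position. ∎

**Proposition 1.3.** *We have $p\le M(d,n)$ and $q\le M(m,n)$, and at least one of these inequalities is strict.*

*Proof:* Assume general position, and consider the cones

$$\{x\ge0: Ax=\tau b \text{ for some }\tau\},\qquad \{s\ge0: s=A^Ty-\tau c\text{ for some }y,\tau\}.$$

Unless they are zero, these are cones over simple polytopes of dimensions $d$ and $m$ with at most $n$ facets. The vertices of $P$ and $D$ correspond to their extreme rays with $\tau>0$, so (a) gives the two bounds.

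By Gordan's theorem, either $Ax=0$ has a nonzero nonnegative solution, or $A^Ty>0$ has a solution. So one of the cones contains a nonzero point with $\tau=0$. That cone has an extreme ray with $\tau\le0$, which is not counted. ∎

This proves the first assertion of Theorem 0.2. For $m=1$, the constraint $\sum x_j=1$ with distinct $c_j$ gives $p=n=M(n-1,n)$ and $q=1=M(1,n)-1$. We may therefore assume $m\ge2$ in the next two proofs.

*Proof of Theorem 0.1:* By symmetry, assume $2\le m\le d$. The idea is to give each row of the matrix alternating signs up to a threshold and a constant sign after it. The primal bases will stay to the left of the thresholds and the dual bases to the right.

For $0\le i\le m$ and $0\le j\le n$, put

$$T_i=i+\left\lfloor\frac{id}{m+1}\right\rfloor,\qquad \sigma_{ij}=(-1)^{\min(j,T_i)},\qquad a_{ij}=\sigma_{ij}\,t^{ij},$$

where $t=(m+1)!$. Let $A=(a_{ij})_{i,j\ge1}$, $b_i=-a_{i0}$ and $c_j=-a_{0j}$.

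Consider a minor of $(a_{ij})$, with rows and columns in increasing order. By the rearrangement inequality, its diagonal term exceeds each of the other terms in absolute value by a factor of at least $t$. There are fewer than $t$ other terms, so the minor has the sign of its diagonal term. In particular, the problem is in general position.

Let $j_1<\dots<j_m$ be a basis. Put $j_0=0$ and $x_0=1$. The vector $(x_{j_0},\dots,x_{j_m})$ is in the kernel of the submatrix with rows $1,\dots,m$ and columns $j_0,\dots,j_m$. By Cramer's rule, up to a sign independent of $k$, the sign of $x_{j_k}$ is

$$(-1)^k\prod_{1\le i\le k}\sigma_{i,j_{i-1}}\prod_{k<i\le m}\sigma_{i,j_i}.$$

So the basis is primal-feasible exactly when $\sigma_{k,j_{k-1}}\ne\sigma_{k,j_k}$ for $k=1,\dots,m$. A sufficient condition is

$$j_k\le T_k\ \text{ and }\ j_k-j_{k-1}\text{ is odd}\qquad(k=1,\dots,m).\tag{1}$$

Next, let $j\ge1$ be nonbasic, and suppose that $u$ basic indices are smaller than $j$. The slack $s_j$ is the determinant with rows $0,\dots,m$ and columns $j,j_1,\dots,j_m$, divided by the determinant of the basis. Its sign is therefore

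$$(-1)^u\,\sigma_{uj}\prod_{i=1}^u\sigma_{i-1,j_i}\,\sigma_{i,j_i}.$$

Suppose that $j_i\ge T_i$ for all $i$. Then each factor with first index $i$ equals $(-1)^{T_i}$. Since $T_0=0$, the expression telescopes to $(-1)^u$. So a sufficient condition for dual feasibility is

$$j_i\ge T_i\ \text{ for all } i,\ \text{ and each nonbasic index follows an even number of basic ones.}\tag{2}$$

We count the solutions of (1) and (2) by the cycle lemma [5]. A sequence of $\ell$ numbers with mean $\bar e$ has a cyclic shift whose $k$th partial sum is at most $k\bar e$ for every $k$: start just after a maximum of the centered partial sums. Likewise, it has a shift for which all these inequalities are reversed. Hence, in a finite family of such sequences closed under shifts, each of the two properties holds for at least a $1/\ell$ fraction of the members.

For (1), let $\nu=\lfloor d/2\rfloor$. There are $\binom{m+\nu}{m}$ sequences of nonnegative integers $e_1,\dots,e_{m+1}$ with sum $\nu$. If $e_1+\dots+e_k\le k\nu/(m+1)$ for all $k$, then the indices $j_k=k+2(e_1+\dots+e_k)$ satisfy (1). Thus

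$$p\ge\frac1{m+1}\binom{m+\nu}{m}\ge\frac{M(d,n)}{2(m+1)}\ge\frac{M(d,n)}{7m}.$$

For (2), let $\mu=\lfloor m/2\rfloor$. There are $\binom{d+\mu}{\mu}$ sequences of integers $0\le v_1\le\dots\le v_\mu\le d$. Put $j_{2k-1}=2k-1+v_k$ and $j_{2k}=2k+v_k$, and put $j_m=n$ if $m$ is odd. Then (2) holds provided that $v_k\ge 2kd/(m+1)$ for all $k$.

Let $g$ be the least integer greater than $d/(m+1)$. The fraction of the sequences with $v_\mu\le d-g$ is

$$\prod_{i=1}^{\mu}\Bigl(1-\frac g{d+i}\Bigr)\le\exp\Bigl(-\frac{\mu}{m+1}\cdot\frac{d}{d+\mu}\Bigr)\le e^{-1/6}<\frac67 ,$$

because $\mu/(m+1)\ge1/4$ and $\mu\le d/2$. The remaining sequences have $v_\mu\ge md/(m+1)$. Apply the cycle lemma to their increments $v_1,v_2-v_1,\dots,v_\mu-v_{\mu-1}$. At least a $1/\mu$ fraction of them satisfy $v_k\ge kv_\mu/\mu\ge2kd/(m+1)$ for all $k$. Hence

$$q\ge\frac1{7\mu}\binom{d+\mu}{\mu}\ge\frac{M(m,n)}{14\mu}\ge\frac{M(m,n)}{7m}.\qquad ∎$$

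*Proof of Theorem 0.2:* By symmetry it suffices to treat $2\le m\le7$ and arbitrary $n>m$. We construct the two cones that appear in the proof of Proposition 1.3, and then obtain the problem from them.

Let $k=\lfloor m/2\rfloor\in\{1,2,3\}$, and let $t>1$ be large. Let $G$ be the matrix with columns $j=1,\dots,n$ whose rows are $(-1)^j$ times the following functions of $j$:

- $t^j$, in all cases;
- $1$ and $j$, if $k\ge2$;
- $t^{2j}$ and $jt^{2j}$, if $k=3$;
- $jt^j$, if $m$ is odd.

There are $m-1$ rows. Define two further vectors by $\alpha_j=n^2+j^2$ and $\beta_j=\alpha_jt^{2j}$. Let $W$ be the span of $\alpha$, $\beta$ and the rows of $G$.

Consider first the cone $K=\{x\ge0:Gx=0\}$. A nonzero combination of the $m-1$ listed functions has at most $m-2$ real zeros, by the classical bound for exponential polynomials that follows from Rolle's theorem. So their determinants at increasing points are all nonzero and of one sign.

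It follows that the extreme rays of $K$ have exactly $m$ positive coordinates. By Cramer's rule, $j_1<\dots<j_m$ is the support of such a ray exactly when all the differences $j_{i+1}-j_i$ are odd. There are $\binom{m+\lfloor d/2\rfloor}{m}$ such sets with $j_1$ odd and $\binom{m+\lfloor (d-1)/2\rfloor}{m}$ with $j_1$ even. Thus $K$ has $M(d,n)$ extreme rays.

We now claim that for every set $S$ of $k$ indices, some vector of $W$ is zero on $S$ and positive elsewhere. Let

$$\varphi_i(j)=\alpha_j-(-1)^{i+j}(n^2+2ij-i^2).$$

This equals $(j-i)^2$ if $i+j$ is even, and is positive if $i+j$ is odd. So $\varphi_i\ge0$, with a zero only at $j=i$. Choose an index $l$ and two functions $\varphi,\varphi'$ as follows:

- if $S=\{l\}$, take $\varphi=\varphi'=\alpha$;
- if $S=\{i<l\}$, take $\varphi=\varphi_i$ and $\varphi'=\alpha$;
- if $S=\{i<l<i'\}$, take $\varphi=\varphi_i$ and $\varphi'=\varphi_{i'}$.

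In each case the vector

$$F_j=\frac{\varphi(j)}{\varphi(l)}-2(-t)^{j-l}+t^{2(j-l)}\frac{\varphi'(j)}{\varphi'(l)}$$

belongs to $W$. Divide the $j$th coordinate by $\max(1,t^{2(j-l)})$ and let $t\to\infty$. The limit is $\varphi(j)/\varphi(l)$ for $j<l$, zero for $j=l$, and $\varphi'(j)/\varphi'(l)$ for $j>l$. It is zero on $S$ and positive elsewhere.

Under the same scaling, the three vectors $\alpha_j$, $(-t)^{j-l}$ and $\alpha_jt^{2(j-l)}$ of $W$ converge to vectors with supports $\{j\le l\}$, $\{l\}$ and $\{j\ge l\}$. The restrictions of these limits to $S$ span $R^S$. So for large $t$ we can add to $F$ a combination of the three vectors, with coefficients tending to zero, that makes it vanish on $S$ and leaves it positive elsewhere. This proves the claim.

Fix $t$ large enough for all $S$. Since $W$ maps onto each $R^S$, the claim survives small perturbations of $\alpha$ and $\beta$. Perturb them so that $\alpha>0$ and every $m+1$ columns of the matrix with rows $G,\alpha^T,\beta^T$ are independent. This is possible because all maximal minors of $G$ are nonzero. Now $K'=\{s\in W:s\ge0\}$ is a cone over a simple $m$-polytope with $n$ facets, every $k$ of which meet. By (a), it has $M(m,n)$ extreme rays.

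It remains to choose $A,b,c$. Let $\lambda^*$ be the minimum of $\beta^Tx/\alpha^Tx$ over $K\setminus\{0\}$, attained on an extreme ray at $x^*$. For $\lambda<\lambda^*$, consider the problem

$$\text{Maximize } -\alpha^Tx\ \text{ subject to }\ Gx=0,\quad(\beta-\lambda\alpha)^Tx=1,\quad x\ge0 .$$

Its feasible region meets every extreme ray of $K$, so $p=M(d,n)$.

Write the vectors of $K'$ as $s=G^Tz+\xi\alpha+\eta\beta$. The slack vectors of the dual problem are those with $\xi+\lambda\eta=1$. So $q$ is the number of extreme rays of $K'$ on which $\xi+\lambda\eta>0$. For $s\in K'$ we have

$$0\le s^Tx^*=(\xi+\lambda^*\eta)\,\alpha^Tx^* .$$

Equality forces $s$ to vanish on the $m$ indices in the support of $x^*$, which happens on at most one ray. On all the other extreme rays $\xi+\lambda^*\eta>0$. Taking $\lambda$ close enough to $\lambda^*$ gives $q\ge M(m,n)-1$, and equality holds by Proposition 1.3. The problem is nondegenerate by construction. ∎

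Theorem 0.3 follows from two propositions. The first shows that a nearly extremal dual region has a cross-section in which almost every two facets meet. The second will show that this is impossible when the primal region is nearly extremal. In both, $m$ is fixed and $o(\cdot)$ refers to a sequence of instances with $n\to\infty$.

**Proposition 1.4.** *Let $m\ge8$. Suppose that the problems are in general position, $p\ge1$, and $q\ge(1-o(1))M(m,n)$. Then there are values $\theta$ such that, for all but $o(n^2)$ pairs of dual constraints, both members of the pair are tight at some point of*

$$Q=\{y\in D:b^Ty=\theta\}.$$

*For large $n$, the set $Q$ is a polytope of dimension $m-1$.*

*Proof:* Call a set of dual constraints *compatible* if they are all tight at some point of $D$. Let $k=\lfloor m/2\rfloor\ge4$, and let $f$ be the number of compatible $k$-sets.

Add the constraint $\sum_js_j\le L$, with $L$ large. This gives a simple polytope with at most $n+1$ facets and at least $q$ vertices. A vertex with $i$ descending edges is the lowest vertex of a face that is the intersection of $i$ facets. Distinct vertices give distinct faces. Hence $h_i=O(n^{k-1})$ for $i<k$, and $h_k\le f+O(n^{k-1})$. By (b),

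$$q\le\kappa f+O(n^{k-1}),$$

where $\kappa=1$ for even $m$ and $\kappa=2$ for odd $m$. Since $M(m,n)=(\kappa+o(1))\binom nk$, almost all $k$-sets are compatible. As $k\ge4$, so are almost all $4$-sets.

For a pair $e$ of constraints, let $I_e$ be the set of values of $b^Ty$ at the points of $D$ where both are tight. This is a closed interval, possibly empty, and it is bounded below by weak duality. If $e\cup e'$ is compatible, then $I_e$ meets $I_{e'}$. So for two independent random pairs, the intervals are disjoint with probability at most $\varepsilon$, where $0<\varepsilon=o(1)$.

We use the argument of the fractional Helly theorem for intervals [1]. At most an $\varepsilon$ fraction of the intervals are empty. Let $\theta$ be the largest left endpoint such that at least a $\sqrt\varepsilon$ fraction of all the intervals start at or after $\theta$. Then less than a $\sqrt\varepsilon$ fraction start after $\theta$. An interval that ends before $\theta$ misses all those that start at or after $\theta$, so at most a $\sqrt\varepsilon$ fraction end before $\theta$. Thus $\theta\in I_e$ for all but $o(n^2)$ pairs $e$.

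Let $x$ be a vertex of $P$. On $Q$ we have $x^Ts=\theta-c^Tx$. This bounds the $m$ slacks in the basis of $x$, and these determine $y$. So $Q$ is bounded.

By general position, $b^Ty$ is not constant on any edge of $D$. If $\theta$ were its minimum or maximum on $D$, then $Q$ would be a single vertex, with only $m$ tight constraints. This is impossible for large $n$. Hence $Q$ meets the interior of $D$ and has dimension $m-1$. ∎

**Proposition 1.5.** *Let $r=m-1\ge2$, and let $w_1,\dots,w_n$ be unit vectors in $R^r$, every $r$ of which are independent. Suppose that at least $(1-o(1))M(d,n)$ sets of $m$ of these vectors are positively dependent. Then there is $\gamma>0$, depending only on $m$, such that for large $n$ at least $\gamma n^2$ ordered pairs satisfy $\|w_i+w_j\|<2/r$.*

*Proof:* The set

$$Z=\Bigl\{\lambda\ge0:\ \sum_j\lambda_jw_j=0,\ \sum_j\lambda_j=1\Bigr\}$$

is a simple $d$-polytope whose vertices correspond to the positively dependent $m$-sets. Let $\nu=\lfloor d/2\rfloor$. Take a vector $g$ orthogonal to none of the $w_j$, and let $S=\{j:g^Tw_j>0\}$. We first show that $|S|=n/2+o(n)$, uniformly in $g$.

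Suppose that $|S|\le\nu$. No point of $Z$ vanishes on all of $S$, so $\prod_{j\in S}X_j$ belongs to the ideal $I$ of (c). Modulo $d$ generic linear forms, $R[X_1,\dots,X_n]$ becomes a polynomial ring in $m$ variables, in which every $X_j$ is a nonzero linear form. The product is thus a nonzero form of degree $|S|$ in that ring.

The polynomials of degree at most $\nu$ in $m$ variables form a space of dimension $\binom{m+\nu}{m}$. The multiples of this form make up a subspace of dimension $\binom{m+\nu-|S|}{m}$. By (b) and (c), the number of vertices of $Z$ is at most

$$2\sum_{i\le\nu}h_i\le2\binom{m+\nu}{m}-2\binom{m+\nu-|S|}{m}.$$

Since $M(d,n)=(2+o(1))\binom{m+\nu}{m}$, the hypothesis implies $\nu-|S|=o(n)$. So in every case $|S|\ge n/2-o(n)$. Applying this also to $-g$ gives the assertion.

Now let $g$ be uniformly distributed on the unit sphere. The signs of $g^Tw_i$ and $g^Tw_j$ differ with probability $\arccos(w_i^Tw_j)/\pi$. Hence

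$$\frac{2}{\pi n^2}\sum_{i,j}\arcsin(w_i^Tw_j)=E\Bigl(\frac1n\sum_j\operatorname{sign}(g^Tw_j)\Bigr)^2=o(1).$$

The power series of $\arcsin$ converges absolutely on $[-1,1]$. It has a positive coefficient in every odd degree and no other terms. Moreover, for every $\ell$,

$$\sum_{i,j}(w_i^Tw_j)^\ell=\Bigl\|\sum_jw_j^{\otimes\ell}\Bigr\|^2\ge0 .$$

So each of these sums with $\ell$ odd is $o(n^2)$. By uniform approximation with odd polynomials,

$$\sum_{i,j}\psi(w_i^Tw_j)=o(n^2)\tag{3}$$

for every fixed continuous odd function $\psi$ on $[-1,1]$.

Choose $\psi$ odd, continuous and nondecreasing, equal to $0$ on $[0,1-2/r^2]$ and to $1$ on $[1-1/r^2,1]$. Partition the sphere into $N$ parts of diameter at most $1/r$, where $N$ depends only on $r$. At least $n^2/N$ ordered pairs lie in a common part, and each of them contributes $1$ to (3). Therefore at least $n^2/N-o(n^2)$ ordered pairs contribute a negative amount. For these pairs $w_i^Tw_j<-1+2/r^2$, that is, $\|w_i+w_j\|<2/r$. ∎

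*Proof of Theorem 0.3:* Suppose that the theorem fails for some $m\ge8$. Then there is a sequence of problems with $n\to\infty$,

$$p\ge(1-o(1))M(d,n)\qquad\text{and}\qquad q\ge(1-o(1))M(m,n).$$

By Proposition 1.2 we may assume general position. Let $Q$ be the polytope of Proposition 1.4, and put $r=m-1$.

By John's theorem [7], the hyperplane of $Q$ has affine coordinates $z\in R^r$ in which $Q$ contains the unit ball and is contained in the concentric ball of radius $r$. In these coordinates, write the $j$th dual constraint as

$$w_j^Tz\le\rho_j,\qquad\|w_j\|=1 .$$

Then $\rho_j\ge1$. Every $r$ of the $w_j$ are independent, because $b$ is not in the span of any $m-1$ columns of $A$.

If $x$ is a vertex of $P$, then $x^Ts$ is constant on the hyperplane. So the $m$ vectors $w_j$ in the basis of $x$ are positively dependent. This gives at least $p$ positively dependent sets. By Proposition 1.5, at least $\gamma n^2$ ordered pairs satisfy $\|w_i+w_j\|<2/r$.

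On the other hand, if constraints $i$ and $j$ are both tight at a point $z\in Q$, then

$$2\le\rho_i+\rho_j=(w_i+w_j)^Tz\le r\,\|w_i+w_j\| .$$

By Proposition 1.4 this holds for all but $o(n^2)$ pairs, a contradiction. ∎

## 2. Conclusion

The freedom to pass from a problem to its dual does little for the worst-case number of feasible bases. The problems of Theorem 0.1 are explicit, have integer data of polynomial length, and have exactly one optimal basis. Yet both of their feasible regions are nearly as large as the upper bound theorem allows. These results concern the numbers of vertices, and we make no claim about the lengths of simplex paths in either region.

The threshold at eight equations has a simple source. An extremal dual region makes almost every $\lfloor m/2\rfloor$ of its constraints compatible. Once this number reaches four, almost all pairs of constraints meet at one common value of the objective function, and an extremal primal region forbids this. With only three compatible constraints, different pairs can meet at different values, and Theorem 0.2 shows that this freedom suffices.

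Two questions remain open. First, for $m\ge8$ we have not determined the true loss. It lies between the factor $1-\delta$ of Theorem 0.3 and the factor $1/(7m)$ of Theorem 0.1, and we do not know whether it must grow with $m$. Second, Theorem 0.3 requires $n$ to be large in terms of $m$. We do not know whether equality in Theorem 0.2 is possible when $n=2m$ and $m\ge8$.
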